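# On the Identification of Equivariance Groups *via* Permutants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Permutants are conjugation-invariant sets of permutations that replace the equivariance group in the construction of Group Equivariant Non-Expansive Operators (GENEOs). In this paper we ask whether a permutant can determine its group exactly, and how large it must be to do so. We prove that every permutation group $G$ on $n\ge 3$ points is the normalizer of the conjugation orbit of a single permutation, with exactly two exceptions: the trivial group and the transitive Klein four-group. Every non-trivial $G$ is therefore identified by a permutant with at most $|G|$ elements. This bound is attained, and it is sharp up to a constant factor even for transitive groups. We then show that the least size of an identifying permutant lies between $2^{\kappa/2-1}$ and $n^{\kappa+O(1)}$, where $\kappa$ is the least integer for which $G$ is $\kappa$-closed in the sense of Wielandt. Both exponents are asymptotically sharp.

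**Keywords:** GENEO, permutant, normalizer, permutation group, $k$-closure

## 1. INTRODUCTION

Equivariant operators make it possible to build known symmetries into a learning system. Among them, GENEOs have been proposed as components of interpretable networks (Bergomi et al., 2019). Since the equivariance group $G$ may be very large, it is convenient to construct GENEOs from a *permutant*, i.e., a finite set $H$ of permutations of the domain that is stable under conjugation by $G$ (Camporesi et al., 2018). Permutants and their weighted versions are now used for both linear operators (Bocchi et al., 2023; Conti et al., 2026) and non-linear ones (Conti et al., 2022).

In their Introduction, Conti et al. (2022) describe this replacement as a compromise. A small permutant is cheap, but it is also a permutant for many other groups, so some information about $G$ is lost. They observe informally that enlarging the permutant should help to identify $G$. This observation leads to the question studied here:

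*Does every group have a permutant that is a permutant for no larger group? If so, how small can this permutant be?*

We answer it for finite domains with $n\ge3$ points. Let $\iota(G)$ be the least size of such a permutant. Our main results are the following.

1. A single conjugation orbit identifies $G$, unless $G$ is trivial or is the transitive Klein four-group (Theorem 3.4). Moreover, $\iota(G)\le |G|$ for every non-trivial $G$.
2. Every non-trivial finite group has a faithful action with $\iota(G)=|G|$, and there are arbitrarily large transitive groups with $\iota(G)\ge 2^{-18}|G|$ (section 4).
3. If $\kappa$ is the least integer for which $G$ is $\kappa$-closed, then $2^{\kappa/2-1}\le\iota(G)\le n^{\max\{\kappa,8\}+2}$ (Corollary 5.4).

Thus the loss of information can always be avoided, and its avoidance has a price that is governed by a classical invariant.

We have not found this question in the literature. The closest results known to us are the following. Frumkin (1986) proved that, for $n\geq 3$, the conjugation representation of $S_n$ contains every irreducible representation. By Frobenius reciprocity, it follows that a proper overgroup of $G$ has fewer conjugation orbits than $G$, so all the orbits together determine $G$. This does not provide one permutant, because the normalizer of a union of orbits need not preserve each of them. Normalizers of sets of transpositions are exactly the automorphism groups of graphs (cf. Feng, 2006). The analogous problem for families of subsets is the study of relation groups (Dalla Volta and Siemons, 2012), where infinitely many groups, such as the alternating groups, cannot be represented. Bocchi et al. (2023) bound from below the size of all non-trivial permutants of weakly versatile groups, with no reference to identification. Closures were introduced by Wielandt (1969), and their role for equivariant networks was pointed out by Ravanbakhsh et al. (2017) and Maron et al. (2019).

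Section 2 fixes the setting. Section 3 proves the theorem on single orbits, and section 4 shows that the resulting bound is sharp. Section 5 relates permutants to closures. Section 6 explains what identification means for GENEOs.

## 2. MATHEMATICAL SETTING

Let $X$ be a set with $n\ge 3$ points, and let $\Phi=[0,1]^X$ be the space of signals, with the max-norm. Every permutation of $X$ preserves $\Phi$ by right composition. We write $S_X$ and $A_X$ for the symmetric and alternating groups, and $G$ always denotes a subgroup of $S_X$. A **GENEO** for $G$ is a non-expansive map $F:\Phi\to\Phi$ such that $F(\varphi g)=F(\varphi)g$ for all $\varphi\in\Phi$ and $g\in G$. Composition is denoted by juxtaposition.

The **support** of a permutation is the set of points it moves. Its **type** is the multiset of the lengths of its non-trivial cycles. We write $C(s)$ for the centralizer of $s$ in $S_X$, and $C_K(s):=K\cap C(s)$. The setwise stabilizer of $Y\subseteq X$ in $G$ is $G_Y$.

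### 2.1. Identifying Permutants

**Definition 2.1.** A set $H\subseteq S_X$ is a **permutant** for $G$ if $gHg^{-1}=H$ for every $g\in G$. The largest group for which $H$ is a permutant is its normalizer
$$N(H):=\{f\in S_X : fHf^{-1}=H\}.$$
We say that $H$ **identifies** $G$ if $N(H)=G$. The least cardinality of a non-empty permutant identifying $G$ is denoted by $\iota(G)$.

The permutants for $G$ are the unions of the orbits $\mathcal O(s):=\{gsg^{-1}:g\in G\}$. Conjugation preserves types. Hence, if no type occurs in two of the sets $H_1,\dots,H_r$, then
$$N(H_1\cup\dots\cup H_r)=N(H_1)\cap\dots\cap N(H_r).\tag{2.1}$$

**Lemma 2.2.** *A group $K$ with $G\le K\le S_X$ normalizes $\mathcal O(s)$ if and only if $K=G\,C_K(s)$. In this case $[K:G]$ divides $|C(s)|$.*

*Proof:* Both conditions say that the $K$-orbit of $s$ equals its $G$-orbit. Comparing the sizes of the two orbits gives $[K:G]=[C_K(s):C_G(s)]$. □

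**Proposition 2.3.** *If $|C(s)|$ and $|C(t)|$ are coprime, then $\mathcal O(s)\cup\mathcal O(t)$ identifies $G$. In particular, every $G$ has an identifying permutant.*

*Proof:* The types of $s$ and $t$ differ. By (2.1) and Lemma 2.2, the index of $G$ in the normalizer divides both $|C(s)|$ and $|C(t)|$. For the last claim, take an $n$-cycle and an $(n-1)$-cycle, whose centralizers have orders $n$ and $n-1$. □

**Example 2.4.** Let $G$ be the rotation group of a cube, acting on the eight vertices. The three reflections in the planes parallel to the faces form the permutant in Example 2.14 of Conti et al. (2022). It does not identify $G$, since all 48 isometries of the cube normalize it. Now associate with each face the 4-cycle that turns it counterclockwise, as seen from outside. A permutation normalizing these six cycles preserves the edges of the cube and its orientation. Hence they identify $G$.

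### 2.2. Closures and Classical Results

**Definition 2.5** (Wielandt, 1969)**.** For $k\geq 1$, the **$k$-closure** $G^{(k)}$ is the group of all $f\in S_X$ that agree, on each set of at most $k$ points, with some element of $G$. The group $G$ is **$k$-closed** if $G^{(k)}=G$. We denote by $\kappa(G)$ the least such $k$.

The closures decrease as $k$ grows, $G^{(n-1)}=G$, and $G^{(k)}$ is $\ell$-closed for every $\ell\ge k$.

We will use the following classical results. The first three can be found in Dixon and Mortimer (1996).

- **(Jordan)** A primitive subgroup of $S_X$ containing a cycle of prime length $p\le n-3$ contains $A_X$.
- **(Bochert)** A primitive subgroup of $S_X$ not containing $A_X$ has index at least $\lfloor (n+1)/2\rfloor!$.
- **(Small degrees)** The primitive groups of degree 4, 6 or 8 are 2-transitive. Those of degree 6 are $\mathrm{PSL}_2(5)\cong A_5$, $\mathrm{PGL}_2(5)\cong S_5$, $A_6$ and $S_6$.
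- **(Richert, 1949)** Every integer greater than 6 is a sum of one or more distinct primes.
- **(Livingstone and Wagner, 1965)** If $i\le j\le m/2$, a permutation group on $m$ points has at least as many orbits on $j$-subsets as on $i$-subsets.

## 3. BUILDING AN IDENTIFYING PERMUTANT FROM A SINGLE PERMUTATION

In this section, once $s$ has been chosen, $K$ denotes $N(\mathcal O(s))$. By Lemma 2.2, $K=G$ whenever $C_K(s)$ is trivial.

An **arc** of a cycle $c$ is a non-empty proper subset of its support consisting of consecutive points. The only power of $c$ preserving an arc is the identity, since exactly one point of the arc has its predecessor outside it.

**Proposition 3.1.** *If $G$ is non-trivial and intransitive, then some orbit $\mathcal O(s)$ identifies $G$.*

*Proof:* Choose a $G$-orbit $\Omega\subset X$ with $2\le|\Omega|<n$, and a point $x\in\Omega$. Let $s$ be an $(n-1)$-cycle that fixes $x$ and has $\Omega\setminus\{x\}$ as an arc. The points fixed by some element of $\mathcal O(s)$ are exactly those of $\Omega$, so $K$ preserves $\Omega$. Since $C(s)=\langle s\rangle$, the group $C_K(s)$ is trivial. □

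**Proposition 3.2.** *If $G$ is primitive, then some orbit $\mathcal O(s)$ identifies $G$.*

*Proof:* If $[S_X:G]$ is coprime to $n$ or to $n-1$, Lemma 2.2 shows that an $n$-cycle or an $(n-1)$-cycle, respectively, has the required property. This covers three cases:

- $G\geq A_X$;
- $n$ is prime, because then $n$ divides $|G|$ and $n^2$ does not divide $n!$;
- $n\in\{4,6,8\}$, because then the prime $n-1$ divides $|G|$ and its square does not divide $n!$.

We may therefore assume that $n\ge9$ and that $G$ does not contain $A_X$.

Let $m\ge 8$ be the even number among $n-1$ and $n$. By Richert's theorem, $m=p_1+\dots+p_r$ with distinct primes $p_i$. The difference $m-p_i$ is not $0$ or $2$, since $m$ and $m-2$ are not prime. It is not $1$ either, since it is a sum of primes. Hence $p_i\le n-3$ for every $i$.

Let $s$ have type $\{p_1,\dots,p_r\}$. It has at most one fixed point, so $C(s)$ is the cyclic group of squarefree order $p_1\cdots p_r$ generated by the cycles of $s$. Every non-trivial subgroup of $C(s)$ contains one of these cycles.

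Suppose that $K\ne G$. Then $K$ is primitive and contains a $p_i$-cycle, so $K\ge A_X$ by Jordan's theorem. Since $p\le 3^{p/3}$ for every positive integer $p$, Lemma 2.2 gives
$$[S_X:G]\le 2p_1\cdots p_r\le 2\cdot3^{n/3}<\lfloor (n+1)/2\rfloor!.$$
The last inequality holds for $n=9,10$ and is preserved when $n$ increases by 2. This contradicts Bochert's theorem. □

**Proposition 3.3.** *If $G$ is transitive and imprimitive, and $n\ge6$, then some orbit $\mathcal O(s)$ identifies $G$.*

*Proof:* Fix a non-trivial block system and two points $x,y$ in different blocks. Let $\Gamma$ be the graph on $X$ whose edges are the $G$-images of $\{x,y\}$. It is edge-transitive and regular of some degree $d\ge1$, and no edge lies inside a block. Set $\tau:=(x\ y)$ and $Y:=X\setminus\{x,y\}$. We call a cycle $c$ with support $Y$ *rigid* if $\tau^ac^i\in\mathrm{Aut}(\Gamma)$ implies $c^i=\mathrm{id}$.

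*Step 1: if $c$ is rigid, then $s:=\tau c$ has the required property.* The supports of the 2-cycles of the elements of $\mathcal O(s)$ are the edges of $\Gamma$, so $K\le\mathrm{Aut}(\Gamma)$. Since $C(s)=\langle\tau\rangle\times\langle c\rangle$, we obtain $C_K(s)\le\langle\tau\rangle$.

Suppose that $K\neq G$. Then $[K:G]=2$, and all the $G$-conjugates of $\tau$ lie in $K\setminus G$. Hence $(x\ y)(u\ v)\in G$ for every edge $\{u,v\}$ disjoint from $\{x,y\}$. This element exchanges the blocks of $x$ and $y$, so it moves all their points. These are at least four, and thus the union of the two blocks is $\{x,y,u,v\}$. It follows that at most one edge is disjoint from $\{x,y\}$. However, the number of such edges is
$$\frac{nd}{2}-(2d-1)=1+\frac{d(n-4)}{2}\ge2,$$
which is a contradiction.

*Step 2: finding a rigid cycle.* For $z\in Y$, let $\nu(z)$ be the number of neighbors of $z$ in $\{x,y\}$. Every automorphism of $\Gamma$ preserving $\{x,y\}$ preserves $\nu$. If $\nu$ is not constant, any cycle having a level set of $\nu$ as an arc is rigid. The case $\nu\equiv2$ is impossible, since $x$ has no neighbor in its own block. Two cases remain.

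(a) If $\nu\equiv0$, then $\Gamma$ is a perfect matching. Assume that $n\ge8$, and write $|Y|=2t+2$ with $t\ge2$. List $Y$ as $z_0,\dots,z_{2t+1}$ so that the edges in $Y$ are $\{z_0,z_1\}$ and $\{z_i,z_{i+t}\}$ for $2\le i\le t+1$. In the cycle $c=(z_0\ \cdots\ z_{2t+1})$, the point $z_0$ is the only one adjacent to its successor. Hence $c$ is rigid.

(b) If $\nu\equiv1$, the neighborhoods of $x$ and $y$ partition $X$, so $d=n/2$. The edge $\{x,y\}$ lies in no triangle, and therefore no edge does. The two neighborhoods are thus independent sets, and $\Gamma=K_{n/2,n/2}$. Assume that $n\ge8$. Each of the two sides $P,Q$ has $r=n/2-1\ge3$ points in $Y$. Arrange $Y$ in a cycle $c$ following the pattern $P^{r-1}QPQ^{r-1}$. Automorphisms of $\Gamma$ preserve or exchange the sides. Hence, if $\tau^ac^i\in \mathrm{Aut}(\Gamma)$, then $c^i$ permutes the four maximal runs cyclically and preserves their lengths. The sequence $(r-1,1,1,r-1)$ has no non-trivial cyclic symmetry, so $c$ is rigid.

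*Step 3: the remaining case.* In (a) and (b) the number $n$ is even. We are left with $n=6$, where $\Gamma$ has 3 or 9 edges. Let $s$ be a 5-cycle, and suppose that $K\ne G$. Then $[K:G]=5$ and $s\in K$, so $K$ is 2-transitive. The groups $A_6$ and $S_6$ have no subgroup of index 5. Hence $K$ is $\mathrm{PSL}_2(5)$ or $\mathrm{PGL}_2(5)$, and $A:=G\cap\mathrm{PSL}_2(5)$ is isomorphic to $A_4$.

The point stabilizers in $\mathrm{PSL}_2(5)$ have order 10, so those in $A$ have order at most 2. Therefore $A$ is transitive, and it acts as the rotations of a tetrahedron act on its six edges. The only non-trivial block system of this action consists of the three pairs of opposite edges, and the other twelve pairs form one orbit. Thus $\Gamma$ has 12 edges, a contradiction. □

**Theorem 3.4.** *Let $n\ge3$ and $G\le S_X$. There is a permutation $s$ with $N(\mathcal O(s))=G$ if and only if $G$ is neither the trivial group nor, for $n=4$, the transitive Klein four-group $V$.*

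*Proof:* Propositions 3.1–3.3 cover all non-trivial groups except the transitive imprimitive groups of degree 4. These are the cyclic groups of order 4, the dihedral groups of order 8, and $V$. The first two kinds are the centralizers of a 4-cycle and of a double transposition, respectively, so they are identified by orbits with one element.

If $G$ is trivial, then $N(\mathcal O(s))=C(s)$ is never trivial. If $G=V$, then $V$ is normal in $S_X$, and the group $V\,C(s)$ normalizes $\mathcal O(s)$ by Lemma 2.2. This group is larger than $V$: either $s\in C(s)\setminus V$, or $s\in V$ and $|C(s)|\ge8$. □

**Corollary 3.5.** *If $G$ is non-trivial, then $\iota(G)\le|G|$. The trivial group has $\iota(G)=2$.*

*Proof:* An orbit has at most $|G|$ elements. The group $V$ is identified by $\{(1\,2)(3\,4),(1\,3),(2\,4)\}$, because by (2.1) the normalizer of this set is the intersection of two distinct Sylow 2-subgroups of $S_4$. For the trivial group, use Proposition 2.3 and Theorem 3.4. □

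## 4. GROUPS WITH NO SMALL IDENTIFYING PERMUTANT

It is natural to hope that identifying permutants can always be much smaller than the group. We now show that this is false.

**Lemma 4.1.** *Let $G$ have index 2 in $K\le S_X$. Suppose that every $s$ with $|\mathcal O(s)|<m$ commutes with an element of $K\setminus G$. Then $\iota(G)\ge m$.*

*Proof:* For every such $s$ we have $K=G\,C_K(s)$. By Lemma 2.2, $K$ normalizes every permutant for $G$ with fewer than $m$ elements. □

**Proposition 4.2.** *Every finite group $G$ of order $m\ge2$ has a faithful action on $m+2$ points for which $\iota(G)=m$.*

*Proof:* Let $G$ act regularly on $m$ points and fix two further points $p,q$. Set $K:=G\times\langle(p\ q)\rangle$. If $|\mathcal O(s)|<m$, then $s$ commutes with some $g\ne\mathrm{id}$ in $G$. Hence $s$ preserves the fixed-point set $\{p,q\}$ of $g$, and commutes with $(p\ q)$. The claim follows from Lemma 4.1 and Corollary 3.5. □

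**Proposition 4.3.** *Let $P(n)$ be the largest product of distinct odd positive integers with sum $n$. Then*
$$\iota(A_X)=\frac{n!}{2P(n)}=|A_X|^{1-o(1)}.$$

*Proof:* A permutant for $A_X$ identifies $A_X$ if and only if it is not normalized by $S_X$. By Lemma 2.2, a smallest one is a smallest orbit $\mathcal O(s)$ with $C(s)\le A_X$. This inclusion holds exactly when the cycle lengths of $s$, fixed points included, are odd and distinct. In that case $|C(s)|$ is their product and $|\mathcal O(s)|=n!/(2|C(s)|)$. There are at most $\sqrt n$ such lengths, so $P(n)\le n^{\sqrt n}$. □

The representation theorem of Bocchi et al. (2023) concerns transitive groups. Even for these, no bound of the form $o(|G|)$ holds.

**Proposition 4.4.** *For every $j\ge4$ there is a transitive group $G$ of degree $6\cdot2^j$ with $\iota(G)\ge2^{-18}|G|$.*

*Proof:* Let $R:=\mathbb Z/2^j\mathbb Z$, let $I$ be the set of the six ordered pairs $ab$ of distinct elements of $\{1,2,3\}$, and set $X:=I\times R$. The group $R^I$ acts on $X$ by translating each fiber, and $S_3$ acts by permuting the fibers. Define
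$$\lambda(w):=(w_{12}+w_{23}+w_{31})-3(w_{21}+w_{32}+w_{13})\qquad(w\in R^I),$$
$$M:=\{(v_a+3v_b)_{ab\in I}: v\in R^3,\ v_1+v_2+v_3=0\},\qquad T:=\{w\in R^I:8w=0\}.$$

The group $M$ is $S_3$-invariant, projects onto each coordinate, and lies in $\ker\lambda$. Its parametrization is injective: if $v_a=-3v_b$ for all $a\ne b$, then $v_1=v_2=v_3$, and $3v_1=0$ gives $v=0$. Thus $M\cong R^2$.

The 3-cycles of $S_3$ preserve $\lambda$. On $T$, the transpositions multiply $\lambda$ by $-3$, because $9w=w$ there. Hence
$$T_0:=\{w\in T:\lambda(w)=0\},\qquad T_1:=\{w\in T:2\lambda(w)=0\}$$
are $S_3$-invariant. Set
$$G:=(M+T_0)\rtimes S_3,\qquad K:=(M+T_1)\rtimes S_3.$$
The group $G$ is transitive. It has index 2 in $K$, since $\lambda$ maps $M+T_1$ onto $\{0,2^{j-1}\}$ with kernel $M+T_0$. From $|T_0|=8^5$ and $|M\cap T_0|=8^2$ we get $|G|=6\cdot8^3\cdot4^j$.

Suppose that $|\mathcal O(s)|<4^{j-3}$. Then $|C_M(s)|>64$, so $s$ commutes with an element $u\in M$ of order 16. We can write $u_{ab}=2^{j-4}(v_a+3v_b)$, where $v_1+v_2+v_3=0$ and not all the $v_a$ are even. Exactly two of them are odd, and by cyclic symmetry we may assume that these are $v_1$ and $v_2$.

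The cycles of $u$ have length at most 8 on the fibers over $12$ and $21$, and length 16 on the other four fibers. Therefore $s$ preserves the union of the first two fibers. It follows that $s$ commutes with the translation $z$ that equals $u$ on these two fibers and is trivial elsewhere. We have $z\in T$ and
$$\lambda(z)=2^{j-4}\big((v_1+3v_2)-3(v_2+3v_1)\big)=-2^{j-1}v_1=2^{j-1}.$$
Hence $z\in K\setminus G$. Lemma 4.1 gives $\iota(G)\ge4^{j-3}=|G|/(3\cdot2^{16})$. □

## 5. MEASURING THE SIZE OF IDENTIFYING PERMUTANTS BY CLOSURES

We now quantify how much a permutant of a given size can reveal. The first result says that small permutants cannot distinguish a group from its closures. Its proof starts with the halving argument for witness sets (cf. Kushilevitz et al., 1996).

**Theorem 5.1.** *Let $H$ be a permutant for $G$ whose orbits have at most $m$ elements, and set $k:=2\lfloor\log_2m\rfloor+2$. Then $H$ is also a permutant for $G^{(k)}$.*

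*Proof:* It is enough to treat one orbit $\mathcal O$. If a set of permutations has at least two elements, choose a point $x$ where they do not all agree, and keep only those taking at $x$ a least frequent value $y$ among the values that occur. The remaining set is non-empty and at most half as large. Iterating from $\mathcal O$, we find $d\le\log_2m$ and points $x_1,y_1,\dots,x_d,y_d$ such that exactly one $s\in\mathcal O$ satisfies $s(x_i)=y_i$ for all $i$.

Let $f\in G^{(k)}$. After multiplying $f$ on the left by an element of $G$, we may assume that it fixes all the $x_i$ and $y_i$. Given $z\in X$, choose $g\in G$ agreeing with $f$ on these points and on $z$ and $s(z)$. Then $gsg^{-1}\in\mathcal O$ takes each $x_i$ to $y_i$, so $gsg^{-1}=s$. Hence
$$f(s(z))=g(s(z))=s(g(z))=s(f(z)).$$
Since $z$ is arbitrary, $f\in C(s)$. We have proved that $G^{(k)}=G\,C_{G^{(k)}}(s)$, and Lemma 2.2 applies. □

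For the converse we need a standard fact about graphs, whose proof we include.

**Lemma 5.2.** *For every partition of a set $W$ with $|W|\ge6$, there is a graph on $W$ whose automorphisms are exactly the permutations preserving each class.*

*Proof:* If all classes are singletons, take a triangle and attach to two of its vertices paths with $1$ and $|W|-4$ edges, respectively. This graph has no non-trivial automorphism.

Otherwise, number the classes $P_1,\dots,P_r$ so that $|P_{\lceil r/2\rceil}|\ge2$. Join distinct points $y\in P_a$ and $z\in P_b$ when $a+b>r$. Every permutation preserving each class is an automorphism. Passing from $P_{a-1}$ to $P_a$, the degree increases by $|P_{r-a+1}|$, except when $a=\lfloor r/2\rfloor+1$, where it increases by $|P_{\lceil r/2\rceil}|-1$. So different classes have different degrees, and every automorphism preserves each class. □

**Theorem 5.3.** *For every $k\ge1$ there is a non-empty permutant $H$ for $G$ such that*
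$$N(H)=G^{(k)}\qquad\text{and}\qquad|H|\le n^{\max\{k,8\}+2}.$$

*Proof:* Replacing $G$ by $G^{(k)}$, and then $k$ by $\max\{k,8\}$, we may assume that $G$ is $k$-closed and $k\ge8$. Let $\ell\ge9$ be the odd number among $k$ and $k+1$.

If $n\le\ell+4$, any permutant given by Proposition 2.3 will do, because $n!\le n^{k+2}$. This is clear for $n\le k+2$. Otherwise $11\le n\le k+5$, and $n!\le120\,n^{n-5}\le n^{n-3}\le n^{k+2}$.

From now on, $n\ge\ell+5$. We build $H$ in three steps.

*Step 1: labeling the orbits of 3-sets.* Let $r$ be the number of $G$-orbits on 3-subsets of $X$. Fix a 3-set $Y$, and let $\rho_i$ be the number of $G_Y$-orbits on $i$-subsets of $X\setminus Y$. Choose a representative for each of these orbits. Every 3-set $Z$ can be moved by $G_Y$ so that $Z\setminus Y$ becomes a representative. If $|Z\setminus Y|=i$, there are then $\binom3{3-i}$ possibilities for $Z\cap Y$. Since $|X\setminus Y|\ge8$, the Livingstone–Wagner theorem gives
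$$r\le\sum_{i=0}^3\binom3{3-i}\rho_i\le8\rho_4.$$

For $i=4,5,6,7$, let $\mathcal A_i(Y)$ be a $G_Y$-invariant family of $i$-subsets of $X\setminus Y$, and call $(|\mathcal A_4(Y)|,\dots,|\mathcal A_7(Y)|)$ the *label* of $Y$. Adding one orbit at a time, we obtain $\rho_4+1$ different values of the first entry. Each other family can be empty or complete. So at least $8(\rho_4+1)>r$ labels are available for $Y$.

We can therefore choose such families successively for representatives of the $r$ orbits, so that their labels are distinct. Extend the choice by $\mathcal A_i(gY):=g\mathcal A_i(Y)$. Let $H_1$ consist of all products $cc'$, where $c$ is a cycle supported on a 3-set $Y$ and the support of the cycle $c'$ belongs to one of the families $\mathcal A_i(Y)$.

The set $H_1$ is a permutant for $G$. It has $2(i-1)!\,|\mathcal A_i(Y)|$ elements of type $\{3,i\}$ whose 3-cycle has support $Y$. Hence every element of $N(H_1)$ preserves labels, and maps each 3-set into its own $G$-orbit.

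*Step 2: passing from $j$-sets to $(j+1)$-sets.* Let $3\le j\le\ell-1$. For a $j$-set $U$ we have $|X\setminus U|\ge6$. By Lemma 5.2, there is a graph $\Gamma_U$ on $X\setminus U$ whose automorphisms are the permutations preserving each $G_U$-orbit. This graph is $G_U$-invariant, so the choices can be made with $\Gamma_{gU}=g\Gamma_U$ for all $g\in G$. Let $H_{2,j}$ consist of all products $c\,(y\ z)$, where $c$ is a cycle whose support is a $j$-set $U$ and $\{y,z\}$ is an edge of $\Gamma_U$. This is a permutant for $G$.

Suppose that $f\in N(H_{2,j})$ maps each $j$-set into its own $G$-orbit. Given $U$ and $y\notin U$, choose $g\in G$ with $gf(U)=U$. Since $gf$ normalizes $H_{2,j}$, it induces an automorphism of $\Gamma_U$. Therefore $gf(y)$ lies in the $G_U$-orbit of $y$, and $f(U\cup\{y\})$ lies in the $G$-orbit of $U\cup\{y\}$. Thus $f$ maps each $(j+1)$-set into its own $G$-orbit.

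*Step 3: identifying the groups induced on $\ell$-sets.* For one representative $Y$ of each $G$-orbit of $\ell$-sets, choose two permutations with support $Y$, of types $\{\ell\}$ and $\{4,\ell-4\}$. Let $H_3$ be the union of their $G$-orbits.

For any $\ell$-set $Y$, let $L_Y$ be the group that $G_Y$ induces on $Y$. The elements of $H_3$ with support $Y$ form two $L_Y$-orbits, one of each type. The corresponding centralizers in $S_Y$ have orders $\ell$ and $4(\ell-4)$, which are coprime because $\ell$ is odd. By Proposition 2.3, these elements identify $L_Y$ in $S_Y$.

*Conclusion.* Let $H$ be the union of $H_1$, all the $H_{2,j}$, and $H_3$. No type occurs in two of these sets, so any $f\in N(H)$ normalizes each of them. By Steps 1 and 2, for every $\ell$-set $Y$ there is $g\in G$ with $gf(Y)=Y$. By Step 3, the restriction of $gf$ to $Y$ belongs to $L_Y$. Hence $f$ agrees on $Y$ with an element of $G$, and $f\in G^{(\ell)}=G$.

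Finally, every element of $H$ moves at most $\max\{10,\ell+1\}\le k+2$ points. Therefore $|H|\le\binom n{k+2}(k+2)!\le n^{k+2}$. □

Theorems 5.1 and 5.3 immediately give the following result.

**Corollary 5.4.** *For every $G\le S_X$,*
$$2^{\kappa(G)/2-1}\le\iota(G)\le n^{\max\{\kappa(G),8\}+2}.$$
*In particular, a family of groups has identifying permutants of size $2^{(\log n)^{O(1)}}$ if and only if $\kappa(G)=(\log n)^{O(1)}$. If $\kappa(G)$ is bounded, it has identifying permutants of polynomial size.*

The next two examples show that both exponents are asymptotically sharp.

**Example 5.5.** The alternating group is $(n-2)$-transitive, so $\kappa(A_X)=n-1$. By Proposition 4.3, $\iota(A_X)=n^{(1-o(1))\kappa(A_X)}$.

**Example 5.6.** Let $m\ge4$ be even, and split $X$ into pairs $P_1,\dots,P_m$. Let $E\cong(\mathbb Z/2\mathbb Z)^m$ be the group preserving each pair, and let $G$ be the subgroup of its elements that flip an even number of pairs. Any $m-1$ points miss some pair, so $E\le G^{(m-1)}$. An element of $G^{(m)}$ lies in $E$ and is determined by its action on one point of each pair, so it lies in $G$. Thus $\kappa(G)=m$.

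By Lemma 5.2, $E$ is the normalizer of a set $H_0$ of fewer than $2m^2$ transpositions. Let $s$ be an involution exchanging $P_{2i-1}$ and $P_{2i}$ for every $i$. Then $C_E(s)$ has order $2^{m/2}$ and is contained in $G$. By (2.1) and Lemma 2.2, the permutant $H_0\cup\mathcal O(s)$ identifies $G$. Hence
$$2^{m/2-1}\le\iota(G)\le2^{m/2-1}+2m^2,$$
and the lower bound of Corollary 5.4 is exact up to a factor $1+o(1)$.

## 6. IDENTIFYING PERMUTANTS PRODUCE GENEOS WITH NO EXTRA SYMMETRY

We conclude by showing that $N(H)$ describes the symmetries of an operator computed from $H$ alone. Let $H\subseteq S_X$ be non-empty, and fix an injective signal $\psi\in\Phi$. Define $F_{H,\psi}(\varphi)$ to be the constant signal with value
$$\max_{h'\in H}\ \min_{h\in H}\ \min_{\pi\in S_X}\ \max\big\{\|\varphi\pi-\psi\|_\infty,\ \|\varphi h\pi-\psi h'\|_\infty\big\}.$$
The minimum over $\pi$ is the bottleneck distance between the planar point clouds $\{(\varphi(x),\varphi(h(x)))\}_{x\in X}$ and $\{(\psi(x),\psi(h'(x)))\}_{x\in X}$. So $F_{H,\psi}$ is evaluated by solving $|H|^2$ bipartite matching problems.

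**Proposition 6.1.** *The operator $F_{H,\psi}$ vanishes exactly on the signals $\psi g$ with $g\in N(H)$. It is a GENEO for a group $K\le S_X$ if and only if $K\le N(H)$.*

*Proof:* The operator is obtained from non-expansive functions of $\varphi$ by taking maxima and minima, so it is non-expansive. If $g\in N(H)$, replacing $\varphi$ by $\varphi g$ amounts to replacing $\pi$ by $g\pi$ and $h$ by $ghg^{-1}$. This leaves the value unchanged. Since the output is constant, $F_{H,\psi}$ is equivariant for $N(H)$. It vanishes at $\psi$, and hence on all of $\psi N(H)$.

Conversely, let $F_{H,\psi}(\varphi)=0$. For each $h'\in H$ there are $h\in H$ and $\pi\in S_X$ with $\varphi\pi=\psi$ and $\varphi h\pi=\psi h'$. The first equality shows that $\varphi$ is injective and that $\pi$ does not depend on $h'$. The second then gives $h=\pi h'\pi^{-1}$. Therefore $\pi\in N(H)$ and $\varphi=\psi\pi^{-1}\in\psi N(H)$.

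Finally, if the operator is equivariant for $f\in S_X$, it vanishes at $\psi f$. Since $\psi$ is injective, $f\in N(H)$. □

Thus a permutant for $G$ identifies $G$ exactly when these operators recognize the $G$-equivalence of injective signals.

**Remark 6.2.** The operator $\varphi\mapsto\mathcal S(\varphi h_1,\dots,\varphi h_m)$ of Conti et al. (2022), with $\mathcal S$ symmetric and $H=\{h_1,\dots,h_m\}$, depends on $H$ only through the numbers $|\{h\in H:h(x)=y\}|$. It is therefore equivariant for $G^{(2)}$, even when $H$ identifies $G$. For this reason, $F_{H,\psi}$ compares whole signals before aggregating over $H$.

## 7. CONCLUSIONS

On a finite domain with at least three points, replacing a group by a permutant need not lose any information. With two exceptions, one orbit is enough. The required size can be as large as the order of the group, and its logarithm is determined by $\kappa(G)$ up to a factor $O(\log n)$.

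Some questions remain open. We do not know the value of $\limsup\iota(G)/|G|$ over transitive groups as $|G|\to\infty$, which by our results lies between $2^{-18}$ and $1$. For 2-closed groups, Corollary 5.4 gives the bound $n^{10}$, which we do not expect to be optimal. Finally, we have allowed all signals with values in $[0,1]$. For a smaller space $\Phi$, permutants must lie in the group of $\Phi$-preserving permutations, whose center normalizes all of them. It would be interesting to know which other obstructions to identification appear in that setting.

## REFERENCES

- Bergomi, M. G., Frosini, P., Giorgi, D., and Quercioli, N. (2019). Towards a topological-geometrical theory of group equivariant non-expansive operators for data analysis and machine learning. *Nat. Mach. Intell.* 1, 423–433.
- Bocchi, G., Botteghi, S., Brasini, M., Frosini, P., and Quercioli, N. (2023). On the finite representation of linear group equivariant operators via permutant measures. *Ann. Math. Artif. Intell.* 91, 465–487.
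- Camporesi, F., Frosini, P., and Quercioli, N. (2018). "On a new method to build group equivariant operators by means of permutants," in *Machine Learning and Knowledge Extraction (CD-MAKE)* (Springer), 265–272.
- Conti, F., Frosini, P., and Quercioli, N. (2022). On the construction of group equivariant non-expansive operators via permutants and symmetric functions. *Front. Artif. Intell.* 5:786091.
- Conti, F., Frosini, P., and Quercioli, N. (2026). An algebraic representation theorem for linear GENEOs in machine learning. *arXiv:2601.03910*.
- Dalla Volta, F., and Siemons, J. (2012). Orbit equivalence and permutation groups defined by unordered relations. *J. Algebraic Combin.* 35, 547–564.
- Dixon, J. D., and Mortimer, B. (1996). *Permutation Groups*. New York, NY: Springer.
- Feng, Y.-Q. (2006). Automorphism groups of Cayley graphs on symmetric groups with generating transposition sets. *J. Combin. Theory Ser. B* 96, 67–72.
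- Frumkin, A. (1986). Theorem about the conjugacy representation of $S_n$. *Israel J. Math.* 55, 121–128.
- Kushilevitz, E., Linial, N., Rabinovich, Y., and Saks, M. (1996). Witness sets for families of binary vectors. *J. Combin. Theory Ser. A* 73, 376–380.
- Livingstone, D., and Wagner, A. (1965). Transitivity of finite permutation groups on unordered sets. *Math. Z.* 90, 393–403.
- Maron, H., Fetaya, E., Segol, N., and Lipman, Y. (2019). "On the universality of invariant networks," in *International Conference on Machine Learning*.
- Ravanbakhsh, S., Schneider, J., and Póczos, B. (2017). "Equivariance through parameter-sharing," in *International Conference on Machine Learning*.
- Richert, H.-E. (1949). Über Zerfällungen in ungleiche Primzahlen. *Math. Z.* 52, 342–343.
- Wielandt, H. (1969). *Permutation Groups Through Invariant Relations and Invariant Functions*. Lecture notes, Ohio State University.
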